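\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\bf Circular $\beta$-ensembles with highly oscillatory potential:\\
Gaussian fluctuations for $\beta<2q^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the circular $\beta$-ensemble in a bounded periodic potential, and suppose that
the number of eigenvalues per period tends to a fraction $p/q>0$ in lowest terms.
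The potential is predicted to become relevant on large scales at $\beta=2q^2$.
We prove that for every $\beta<2q^2$, and for a potential of any fixed strength,
smooth linear statistics obey the same central limit theorem as without the potential,
and that there is no crystalline order other than that of the potential.
The results also hold for the log-gas on a lattice at any filling $p/q<1$,
and for all $\beta$ if the limiting density is irrational.
We do not treat $\beta>2q^2$.
The proof finds inside the ensemble a gas of charges $1/q$ which is exactly a
unitary ensemble with a random weight.
\end{abstract}

\section{Introduction and results}

A smooth potential of order one changes the mean of a linear statistic of a circular
ensemble, but not its Gaussian fluctuation. A potential which oscillates on the scale of
the eigenvalue spacing can do more, since the eigenvalues may lock into its wells.
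In this paper we show that this does not happen in an explicit range of temperatures.
The range depends on the arithmetic of the number of eigenvalues per well, and not on
the depth or the shape of the wells.

Let $\nu$ be a probability measure on the unit circle. For $\Lambda\in\N$, let
$\nu_\Lambda$ be the probability measure which is invariant under rotation by
$2\pi/\Lambda$ and is mapped to $\nu$ by $z\mapsto z^\Lambda$.
We consider $N$ points $z_a=e^{i\theta_a}$ with the law
\begin{equation}\label{eq:law}
  \frac1{Z_N}\prod_{1\le a<b\le N}|z_a-z_b|^\beta\prod_{a=1}^N d\nu_\Lambda(z_a),
\end{equation}
and set $U=\operatorname{diag}(z_1,\dots,z_N)$.
If $d\nu$ is proportional to $e^{-V(e^{i\theta})}d\theta$, this is the circular
$\beta$-ensemble with the potential $V(e^{i\Lambda\theta})$.
If $\nu=\delta_1$, it is the log-gas on the $\Lambda$th roots of unity \cite{Gaudin}.
We keep $\beta$ and $\nu$ fixed and make the following assumptions.
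\begin{itemize}
\item[(A1)] $N,\Lambda\to\infty$ and $N/\Lambda\to\rho$, where $0<\rho<s$ and
$s\le\infty$ is the number of points in the support of $\nu$.
If $\rho$ is an integer, then $\nu$ has no atoms.
\item[(A2)] $0<\beta<2q^2$, where $q$ is the denominator of $\rho$ in lowest terms,
and $q=\infty$ if $\rho$ is irrational.
\end{itemize}
For a bounded potential $V$, (A1) only says that $N/\Lambda$ has a limit in $(0,\infty)$.

Forrester \cite{Forrester} solved the model with $\Lambda=N$ at $\beta=1,2,4$ in order to
study a conducting-insulating transition. Baik \cite{Baik} evaluated all correlation
functions at $\beta=2$ for rational $N/\Lambda$ by means of orthogonal polynomials.
Renormalization arguments of the kind used in \cite{Schmid,KaneFisher}, and in
\cite{NarayanShastry} for the lattice gas, place the transition at $\beta=2q^2$.
Our purpose is to establish the whole conducting side of this phase diagram.

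For uniform $\nu$ the central limit theorem is due to Johansson \cite{Johansson}.
The usual proofs for general $\beta$ move the points along a smooth vector field, which
is too costly in an oscillatory potential and impossible on a lattice.
The discrete loop equations of \cite{BGG,BoGG} require a modified interaction and do not
apply to \eqref{eq:law} for general $\beta$.
At $\beta=2$ the fluctuations are governed by recurrence coefficients
\cite{BreuerDuits,DuitsKozhan}. For a related model, the discrete Gaussian chain, Garban
\cite{Garban} proved that the discreteness is invisible at sufficiently high temperature.

\subsection{Orthogonal polynomials}

Although $\beta$ is general, the proof rests on an identity for unitary ensembles.
Let $\mu$ be a finite measure on the unit circle. By the $r$-point ensemble of $\mu$ we
mean the law proportional to $\prod_{a<b\le r}|z_a-z_b|^2\prod_a d\mu(z_a)$.
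We write $\E_r$ and $\Var_r$ for its mean and variance, where $\Var Z=\E|Z-\E Z|^2$.
Let $D_r(\mu)$ be the $r\times r$ Toeplitz determinant, $\pi_r$ the monic orthogonal
polynomial, and $P_r$ the projection of $L^2(\mu)$ onto the polynomials of degree less
than $r$. Set $a_r=a_r(\mu)=\pi_r(0)$.

As long as the support of $\mu$ has enough points, we have $|a_r|\le1$ and the
Szeg\H{o} recurrence $\pi_{r+1}=z\pi_r+a_{r+1}\pi_r^*$ \cite{Simon}.
Together with the formulas $\E_r\sum f(z_a)=\tr P_rf$ and
$\Var_r\sum f(z_a)=\|(1-P_r)fP_r\|_{HS}^2$, it gives
\begin{equation}\label{eq:basic}
  \Var_r\sum z_a=1-|a_r|^2=\frac{D_{r+1}D_{r-1}}{D_r^2},\qquad
  \E_{r+1}\sum z_a-\E_r\sum z_a=-a_{r+1}\overline{a_r}.
\end{equation}
For the measure $e^{\tau z+\bar\tau\bar z}\mu$, differentiating the orthogonality
conditions yields $\partial_\tau\pi_r=-P_r(z\pi_r)$ and
$\partial_{\bar\tau}\pi_r=-P_r(\bar z\pi_r)$. At $z=0$ these are the Toeplitz lattice
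equations \cite{AvM}
\begin{equation}\label{eq:flow}
  \partial_\tau a_r=(1-|a_r|^2)a_{r+1},\qquad
  \partial_{\bar\tau}a_r=-(1-|a_r|^2)a_{r-1}.
\end{equation}

Fix $n\ge2$. For $|w|<1$ let $\psi_w(z)=\frac{z-w}{1-\bar wz}$, and let $\mu^w$ be the
image of $|1-\bar wz|^{2(n-1)}\mu$ under $\psi_w$. Since
\begin{equation}\label{eq:mobius}
  |\psi_w(z)-\psi_w(z')|=\frac{(1-|w|^2)|z-z'|}{|1-\bar wz||1-\bar wz'|},
\end{equation}
$\psi_w$ maps the $n$-point ensemble of $\mu$ to that of $\mu^w$. Define
\begin{equation}\label{eq:h}
  h(w)=-\log\Var_n\sum\psi_w(z_a)=-\log\big(1-|a_n(\mu^w)|^2\big)\ge0.
\end{equation}

\begin{lemma}\label{lem:OP}
Suppose that the support of $\mu$ has at least $n+2$ points. With $a_r=a_r(\mu^w)$,
\begin{equation}\label{eq:laplace}
  (1-|w|^2)^2\,\partial_w\partial_{\bar w}h=|a_{n-1}|^2+|a_{n+1}|^2,\qquad
  (1-|w|^2)\,|\partial_{\bar w}h|\le|a_{n-1}|+|a_{n+1}|.
\end{equation}
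In particular, $e^{-h/2}$ is superharmonic in the unit disc.
\end{lemma}

\begin{proof}
By \eqref{eq:mobius}, $\psi_w$ maps the $r$-point ensemble of $|1-\bar wz|^{2(n-r)}\mu$
to that of $\mu^w$, and
$D_r(\mu^w)=(1-|w|^2)^{r(r-1)}D_r(|1-\bar wz|^{2(n-r)}\mu)$. Hence \eqref{eq:basic} gives
\begin{equation*}
  e^{-h(w)}=(1-|w|^2)^2\,
  \frac{D_{n+1}(|1-\bar wz|^{-2}\mu)\,D_{n-1}(|1-\bar wz|^{2}\mu)}{D_n(\mu)^2}.
\end{equation*}
We differentiate the logarithm and use $\frac z{1-\bar wz}=\frac{\psi_w(z)+w}{1-|w|^2}$.
In terms of the ensembles of $\mu^w$, we find
\begin{equation*}
\begin{split}
  -(1-|w|^2)\,\partial_{\bar w}h&=\E_{n+1}\sum z_a-\E_{n-1}\sum z_a,\\
  -(1-|w|^2)^2\,\partial_w\partial_{\bar w}h&=\Var_{n+1}\sum z_a+\Var_{n-1}\sum z_a-2.
\end{split}
\end{equation*}
Now \eqref{eq:laplace} follows from \eqref{eq:basic}. It implies that
$|\partial_{\bar w}h|^2\le2\,\partial_w\partial_{\bar w}h$, which is the last claim.
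\end{proof}

\subsection{Linear statistics}

For a real function $f(e^{i\theta})=\sum_jf_je^{ij\theta}$, set
\begin{equation*}
  W(f)=\tr f(U)-Nf_0,\qquad \|f\|^2=\sum_{j\in\Z}|j||f_j|^2.
\end{equation*}

\begin{theorem}\label{thm:clt}
Assume (A1) and (A2). For every real, absolutely continuous $f$ with $f'\in L^2$,
\begin{equation}\label{eq:clt}
  \lim_{N\to\infty}\E\,e^{W(f)}=\exp\bigg(\frac2\beta\sum_{j=1}^\infty j|f_j|^2\bigg).
\end{equation}
Consequently $\sqrt{\beta/(2j)}\,\tr U^j$, $j\ge1$, converge jointly to independent
standard complex Gaussian variables. Moreover, $\det U$ converges jointly with them to an
independent uniform variable on the unit circle.
\end{theorem}

The right-hand side of \eqref{eq:clt} does not depend on $\nu$. In electrostatic terms,
the gas screens a slowly varying external charge perfectly.
No rate of convergence of $N/\Lambda$ is required.

A crystal would make $\tr U^j$ of order $N$ at its reciprocal lattice.
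The next result shows that this can occur only at the frequencies of the potential.

\begin{theorem}\label{thm:order}
Assume (A1) and (A2). If $j=j_N$ are integers with $j/\Lambda\to\alpha\in\R\setminus\Z$,
then $\E|\tr U^j|^2=o(N^2)$.
\end{theorem}

\subsection{When $\beta\ge2q^2$}

Suppose that $qN=p\Lambda$. The $p$th harmonic of the potential couples to $\tr U^{qN}$,
whose density is expected to have scaling dimension $2q^2/\beta$ in the ensemble without
potential. This perturbation should be relevant when the dimension is less than one, so
that a typical potential should pin the gas for $\beta>2q^2$. We do not prove this.
We only note in Section~\ref{sec:example} that Theorem~\ref{thm:clt} fails at the endpoint
$\beta=2$ when $\Lambda=N$.

\subsection{A motivation for the proof}

In \cite{Baik} the points are likened to cars along a street with marked spaces.
Cut out a block of $k$ spaces which holds $m$ cars, and close the gap.
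The street is still periodic, and it has lost the net charge $m-k\rho$.
This charge can be made equal to $1/q$.
Thus the blocks repel each other like a log-gas at inverse temperature $\beta/q^2$, which
is less than $2$.

After some estimates in Section~\ref{sec:prelim}, we make this exact in
Section~\ref{sec:hidden}. Given suitable auxiliary variables, a dilute family of blocks is
a log-gas with a rough weight. Given also a Gaussian field, it is a unitary ensemble.
In Section~\ref{sec:lower} we combine the randomness of this field with
Lemma~\ref{lem:OP} to show that the recurrence coefficients near the top degree vanish.
This gives the lower bound in \eqref{eq:clt}, the uniformity of $\det U$, and
Theorem~\ref{thm:order}. In Section~\ref{sec:upper} we deduce the upper bound from the
uniformity of $\det U$ and the FKG inequality.

\section{Preliminary estimates}\label{sec:prelim}

We use the coordinates $\xi_a=\Lambda\theta_a/2\pi\in\R/\Lambda\Z$ and regard $\nu$ as a
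$1$-periodic measure with unit mass per period. Set $\rho_N=N/\Lambda$ and
\begin{equation*}
  \phi(u)=\#\{a:\xi_a\in[0,u)\}-\rho_Nu,\qquad
  Q(z)=\int\frac{(\phi(u)-\phi(z))^2}{(1+|u-z|)^2}\,du.
\end{equation*}
The function $\phi$ is $\Lambda$-periodic, and $|u-z|$ is the distance on the circle.

Fix integers $k,m\ge1$ as follows. If $\rho$ is rational, let $m-k\rho=1/q$, with $k=1$
when $q=1$. If $\rho$ is irrational, let $0<m-k\rho<1$ and $\beta(m-k\rho)^2<2$.
Set $\eps=m-k\rho_N$. In all cases
\begin{equation}\label{eq:eps}
  0<\lim\beta\eps^2<2,\qquad m-1\le k\rho<m\le ks.
\end{equation}
The constants $c,C>0$ may depend on $\beta,\nu,\rho,k,m$ and on the test functions, and
$N$ is always large.

Let $0\le\chi\le1$ be smooth, even, supported in $[-1,1]$, and equal to $1$ near $0$.
On a circle of length $L$ set $J_L^0(r)=\pi^2/(L\sin(\pi r/L))^2$ and
$J_L=(1-\chi)J_L^0$. Write
\begin{equation*}
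  -\log|2\sin(\pi r/L)|=g_0(r)+g_1(r),\qquad
  g_0(r)=\int_0^1(t-|r|)_+\,\chi(t)J_L^0(t)\,dt.
\end{equation*}
Then $g_0\ge0$ is supported in $[-1,1]$ and equals $-\log|r|+O(1)$ there, while
$g_1''=J_L-(\int J_L)\delta_0$. Hence, for a periodic function $\psi$ of bounded
variation,
\begin{equation}\label{eq:parts}
  \iint g_1(u-v)\,d\psi(u)d\psi(v)=\frac12\iint J_L(u-v)(\psi(u)-\psi(v))^2\,dudv.
\end{equation}
Taking $L=\Lambda$, we see that \eqref{eq:law} is proportional to
$e^{-H}\nu_\Lambda^{\otimes N}$, where
\begin{equation}\label{eq:H}
  H=\beta\sum_{a<b}g_0(\xi_a-\xi_b)
   +\frac\beta4\iint J_\Lambda(u-v)(\phi(u)-\phi(v))^2\,dudv\ge0.
\end{equation}
We also fix an integer $s'\in(\rho,s]$ and $s'$ disjoint closed arcs of the unit circle
of positive $\nu$-measure.

\begin{lemma}\label{lem:energy}
The law \eqref{eq:law} is at most $e^{C\Lambda}\nu_\Lambda^{\otimes N}$, and
$\E H\le C\Lambda$. Moreover, $\E\int Q(z)\,dz\le C\Lambda$.
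\end{lemma}

\begin{proof}
In the $j$th period put $\lfloor\rho_N(j+1)\rfloor-\lfloor\rho_Nj\rfloor\le s'$ points,
one in each of as many of the chosen arcs. These configurations have
$\nu_\Lambda^{\otimes N}$-measure at least $N!(c/\Lambda)^N$. They have bounded $\phi$ and
uniformly separated points, so $H\le C\Lambda$ on them.
Thus $\int e^{-H}d\nu_\Lambda^{\otimes N}\ge e^{-C\Lambda}$. This gives the first claim
and $\E e^H\le e^{C\Lambda}$, hence the second. Finally $\int Q\le CH$; for $|u-z|<1$ use
the triangle inequality through a point at distance between $2$ and $3$ from $z$.
\end{proof}

The next estimate follows the idea of the discrepancy bound in \cite{Blatt}.

\begin{lemma}\label{lem:rigid}
We have $\E\exp(\|\phi\|_\infty/\log^3N)\le2$.
\end{lemma}

\begin{proof}
Let $P(z)=\prod(z-z_a)$ and $l_a(z)=P(z)/(P'(z_a)(z-z_a))$. Exchanging the roles of $z$
and $z_a$ in \eqref{eq:law} gives $\E\int|l_a|^\beta d\nu_\Lambda\le1$.
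Take one point $y_r$ in each chosen arc and interpolate at the $s'\Lambda\ge N$ roots of
$\prod_r(z^\Lambda-y_r)$. The Lagrange basis is uniformly bounded on the unit circle.
Averaging over the $y_r$ with respect to $\nu$, we get
$\|l_a\|_\infty^\beta\le C\Lambda^{\beta+1}\int|l_a|^\beta d\nu_\Lambda$.
Hence $B=\max_a\|l_a\|_\infty$ satisfies $\E B^\beta\le N^C$.

We have $1\le\|P\|_\infty\le2B|P'(z_a)|$ for each $a$, and $\prod_a|P'(z_a)|\le N^N$ by
Hadamard's inequality. Using the partial fraction expansion of $1/P$, we obtain
\begin{equation*}
  \big|\log|P(z)|\big|\le b:=\log(2BN^2),\qquad |z|\le1-1/N.
\end{equation*}
The gradient estimate for harmonic functions gives $|P'/P|\le Cb/(1-|z|)$ for
$|z|\le r:=1-2/N$. Integrating along a radius, we find that
$|\sum_a\arg(1-re^{i(\theta-\theta_a)})|\le Cb\log N$.
Also $\sum_a\frac{1-r^2}{|z-z_a|^2}=N-2\operatorname{Re}\frac{zP'}P\le CbN$ for $|z|=r$,
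so every arc of length $1/N$ contains at most $Cb$ points.
Since $|\arg(1-re^{it})-\arg(1-e^{it})|\le C/(1+N|t|)$ for $0<|t|\le\pi$, the bound on
the sum of arguments persists at $r=1$. That sum is $-\pi\phi$ up to an additive constant.
Thus $\|\phi\|_\infty\le C\log N\log(BN)$, and the lemma follows.
\end{proof}

We next find places where a block can be cut out. Let $K=\log\log N$, and call a list of
points \emph{separated} if their mutual distances are at least $1/K$.
A position $z$ is \emph{eligible} if $[z,z+k)$ contains exactly $m$ particles, and $z$,
$z+k$ and the particles in $[z-1,z+k+1]$ are separated.

A \emph{random block} at $z$ consists of $m$ independent points with law $\nu/k$ on
$[z,z+k)$. Since $m\le ks$, they are distinct with a probability $2c_0>0$, which does not
depend on $z$. We call $z$ \emph{good} if it is eligible, $Q(z)\le K$, and a random block
at $z$ together with $z$ and $z+k$ is separated with probability at least $c_0$.
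Let $\G$ be the set of good positions.

\begin{lemma}\label{lem:good}
If $t$ is an independent uniform point of $\R/\Lambda\Z$, then
$\Prob\big(|\G\cap[t,t+K]|<1/K\big)\to0$.
\end{lemma}

\begin{proof}
Fix a large $R$ and then a small $\kappa$. By Lemma~\ref{lem:energy}, outside an event of
probability $CR^{-1/2}+CR/\log(1/\kappa)$, we have $Q(t)\le R^{1/2}$ and the particles in
$[t-1,t+R+k+1]$ are at least $\kappa$ apart. We work on this event.
Let $S(z)$ be the number of particles in $[z,z+k)$. By the bound on $Q(t)$, there is
$r\in[R/2,R]$ such that
\begin{equation}\label{eq:avg}
  \int_t^{t+r}(S(z)-k\rho_N)\,dz=\int_0^k(\phi(t+r+u)-\phi(t+u))\,du=O(R^{3/4}).
\end{equation}

Suppose that $E=\{z\in[t,t+R]:S(z)=m\}$ has measure less than $\kappa$.
The jumps of $S$ have size one, and two jumps of the same sign are at least $\kappa$
apart. Hence either $S\ge m+1$ on $[t,t+R]\setminus E$, or $S\le m-1$ there.
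If $\rho\notin\Z$, then $m-1<k\rho<m$ and both cases contradict \eqref{eq:avg}.

If $\rho\in\Z$, then $k=1$, $m=\rho+1$, and \eqref{eq:avg} forces $S=\rho$ on $[t,t+r]$
outside a set of measure $O(R^{3/4})$. Put $\delta=R^{-1/8}$, and call a particle $\xi$
special if another particle lies within $\delta$ of $\xi$ or of $\xi+1$.
At a non-special particle $S$ has a jump, and it has no other jump within $\delta$.
So $[t,t+r+1]$ has $O(R^{7/8})$ non-special particles, and therefore at least $cR$ special
ones. The probability of this is at most $C$ times the expected fraction of special
particles. If this fraction exceeds $\eta$, a maximal matching gives $\eta N/6$ disjoint
pairs whose differences are within $2\delta$ of $\{0,\pm1\}$.
By Lemma~\ref{lem:energy} this has probability at most
$e^{C\Lambda}(C\eta^{-1}\sup_x\nu[x,x+4\delta])^{\eta N/6}$, which tends to $0$ for large
$R$ because $\nu$ has no atoms.

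Thus in all cases $|E|\ge\kappa$ with probability as close to one as we wish.
As $K\to\infty$ with $R,\kappa$ fixed, the set of $z\in E$ which violate one of the
separation conditions has measure $o(1)$. The set of $z\in[t,t+R]$ with $Q(z)>K$ has
expected measure $O(R/K)$. This proves the lemma.
\end{proof}

\section{A hidden unitary ensemble}\label{sec:hidden}

We sample a configuration from \eqref{eq:law} and then add auxiliary variables in three
steps. The law of the configuration is never changed.

\subsection{Cutting out blocks}

Let $\ell=\log^{10}N$ and $n_*=\lfloor\Lambda/(\ell+k)\rfloor-1$.
For $i=0,\dots,n_*-1$ in turn, choose a \emph{slot} $x_i$ uniformly in
$[(i+\frac14)\ell,(i+\frac34)\ell]$ and set
\begin{equation*}
  y_i=x_i+k\sum_{j<i}\sigma_j.
\end{equation*}
If $y_i$ is eligible, let $\sigma_i\in\{0,1\}$ be a fair coin. Otherwise let $\sigma_i=0$.
If $\sigma_i=1$, we call the slot \emph{open} and let $b_i$ be the set of particles in
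$[y_i,y_i+k)$, translated to $[x_i,x_i+k)$. If $\sigma_i=0$, let $b_i$ be a new random
block at $x_i$.

Delete the intervals $[y_i,y_i+k)$ of the open slots and close the gaps. This leaves a
configuration $\omega_0$ on a circle of length $L=\Lambda-k\sum\sigma_i$, and
$L/\Lambda=1+O(1/\ell)$. We call $(L,\omega_0,(x_i),(b_i))$ the \emph{data}.
Given the data, every $\sigma$ with the correct sum defines a configuration
$\omega_\sigma$ on $\R/\Lambda\Z$, obtained by inserting the block $b_i$ at each open slot.

The measure $\sum_r\nu^{\otimes r}/r!$ on configurations factorizes over disjoint
intervals and is invariant under integer translations. A random block has the constant
density $m!/k^m$ with respect to it. Hence
\begin{equation}\label{eq:cond}
  \Prob(\sigma\mid\text{data})\propto e^{-H(\omega_\sigma)}\prod_ip_i(\sigma_i),
\end{equation}
where $p_i\in\{0,\frac12,1\}$ is the probability of the $i$th choice. It depends only on
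$\sigma_i$ and the data, since eligibility is local.

Let $\phi_0$ be the counting function of $\omega_0$ minus $\rho_Nu$. In the coordinate of
the short circle, the function $\phi$ of $\omega_\sigma$ becomes the $L$-periodic function
\begin{equation*}
  \tilde\phi(u)=\phi_0(u)+\eps\sum_{x_i<u}\sigma_i.
\end{equation*}
Set $t_i=x_i/L$ and $\zeta_i=e^{2\pi it_i}$. For $F\in C^2[0,1]$ we have
$\sum_aF(\xi_a/\Lambda)=N\int_0^1F-\int_0^1F'(t)\phi(\Lambda t)\,dt$.
The blocks have total length $O(\Lambda/\ell)$, so replacing $\phi(\Lambda t)$ by
$\tilde\phi(Lt)$ changes the last integral by $O(\|\phi\|_\infty/\ell)$. Therefore
\begin{equation}\label{eq:transfer}
  \sum_aF(\xi_a/\Lambda)=c_F+\eps\sum_i\sigma_iF(t_i)+O(\|\phi\|_\infty/\ell),
\end{equation}
where $c_F$ depends only on the data.

\subsection{Removing the many-body terms}

The law \eqref{eq:cond} is not quite a log-gas, because inserting a block changes all
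distances across it. We remove this effect by a bond representation of Edwards--Sokal type
\cite{EdwardsSokal}.

Divide the short circle into cells $I_i$ of lengths in $[\ell,2\ell]$, with
$I_i=[i\ell,(i+1)\ell)$ for $i<n_*$. Let $I_i'$ be the corresponding interval of
$\R/\Lambda\Z$, including the block if the slot is open. Let $d_{ij}$ be the cyclic
distance between the indices, and set
\begin{equation*}
  E_{ij}=\int_{I_i'}\!\int_{I_j'}J_\Lambda(u-v)(\phi(u)-\phi(v))^2,\qquad
  \tilde E_{ij}=\int_{I_i}\!\int_{I_j}J_L(u-v)(\tilde\phi(u)-\tilde\phi(v))^2.
\end{equation*}
Given the data, both depend only on the $\sigma$'s in a shortest arc of cells from $I_i$
to $I_j$. Let $\Theta$ be the largest oscillation of $\phi$ on a single $I_i'$, maximized
over $\sigma$. It depends only on the data, and $\Theta\le2\|\phi\|_\infty+C$ for every
$\sigma$. We claim that there is a deterministic $\delta=C/\ell$ such that
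\begin{equation}\label{eq:compare}
  |E_{ij}-\tilde E_{ij}|\le\delta\big(\tilde E_{ij}+\Theta^2d_{ij}^{-2}\big),\qquad i\ne j.
\end{equation}
Indeed, if two points in different cells have a slot between them, then they are at least
$\ell/4$ apart. So the insertions change their distance, and the kernel, by a factor
$1+O(1/\ell)$. The pairs $(u,v)$ with a point in a block have measure $O(\ell)$, and on
them $J_\Lambda\le C(\ell d_{ij})^{-2}$ and $|\phi(u)-\phi(v)|\le\Phi+2\Theta$, where
$\Phi=\inf_{I_i\times I_j}|\tilde\phi(u)-\tilde\phi(v)|$.
Since $\tilde E_{ij}\ge c\,\Phi^2d_{ij}^{-2}$, we obtain \eqref{eq:compare}.

For $i<j$ define
$c_{ij}=\frac\beta2\big[(1+\delta)\tilde E_{ij}+\delta\Theta^2d_{ij}^{-2}-E_{ij}\big]$.
For every $\sigma$,
\begin{equation}\label{eq:c}
  0\le c_{ij}\le\frac{C\log\ell}{\ell}\,\frac{(1+\|\phi\|_\infty)^2}{d_{ij}^2}.
\end{equation}
The first sum in \eqref{eq:H} and the diagonal terms $E_{ii},\tilde E_{ii}$ are sums of
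functions of one $\sigma_i$ each. Applying \eqref{eq:parts} to $\tilde\phi$, we get
\begin{equation}\label{eq:ref}
  H+\sum_{i<j}c_{ij}=-\beta'\sum_{i<j}\sigma_i\sigma_j\log|\zeta_i-\zeta_j|
  +\sum_iV_i(\sigma_i),\qquad\beta'=(1+\delta)\beta\eps^2,
\end{equation}
where the functions $V_i$ depend only on the data, and $V_i(1)=+\infty$ is allowed.

Given $\sigma$ and the data, draw a bond $\{i,j\}$ with probability $1-e^{-c_{ij}}$,
independently for each pair. Call a slot \emph{frozen} if it lies in the arc of cells of
some bond, and \emph{free} otherwise. Let $\F$ be generated by the data, the bonds and the
frozen $\sigma_i$. The joint weight of $\sigma$ and the bonds is
\begin{equation*}
  e^{-H-\sum c_{ij}}\prod_ip_i(\sigma_i)\prod_{\text{bonds}}(e^{c_{ij}}-1),
\end{equation*}
and the last product is $\F$-measurable. Let $n$ be the number of free open slots; it is
also $\F$-measurable. By \eqref{eq:ref}, given $\F$ the points $\zeta_i$ of these slots
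form an $n$-point log-gas at inverse temperature $\beta'$, with respect to an
$\F$-measurable measure $\mu_0$ carried by the free slots.
By \eqref{eq:c} and Lemma~\ref{lem:rigid},
\begin{equation}\label{eq:frozen}
  \E\,\#\{\text{frozen slots}\}\le\sum_{i<j}(d_{ij}+1)\E c_{ij}
  \le Cn_*\frac{\log^7N\log\ell}\ell=o\Big(\frac{n_*}{\log N}\Big).
\end{equation}

\subsection{A Gaussian field}

Set $\gamma^2=2-\beta'$. By \eqref{eq:eps} it has a positive limit. This is the only place
where (A2) is used. The points $t_i$ are at least $a=\ell/(2\Lambda)$ apart.
Let $G$ be the mean-zero function on $\R/\Z$ which equals
\begin{equation*}
  -\log|2\sin\pi t|-\int_0^a(r-|t|)_+J_1^0(r)\,dr
\end{equation*}
up to a constant. It is Lipschitz with constant $C/a$. Its Fourier coefficients are
\begin{equation*}
  G_j=\frac1{4\pi^2j^2}\int_{a<|r|\le1/2}J_1^0(r)(1-\cos2\pi jr)\,dr
  \ge\frac1{2|j|(1+Ca|j|)},\qquad j\ne0.
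\end{equation*}
Here we used that the integral over the whole circle is $2\pi^2|j|$, that the part
$|r|<a$ is $O(aj^2)$, and that the part $|r|>a$ is of order $1/a$ when $a|j|$ is bounded
below.

Let $X_0$ be an independent centered Gaussian process with covariance $\gamma^2G(t-t')$.
Regarding functions on $\R/\Z$ as functions on the unit circle, put
\begin{equation*}
  X=X_0+\gamma^2\sum_{i\text{ free}}\sigma_iG(\cdot-t_i),\qquad\mu=e^X\mu_0.
\end{equation*}
Given $\F$ and $\sigma$, the density of $X$ relative to the law of $X_0$ is
$\exp\big(\sum\sigma_iX(t_i)-\frac{\gamma^2}2\sum\sigma_i\sigma_jG(t_i-t_j)\big)$, with sums
over the free slots. The second term adds $\gamma^2$ to the inverse temperature.
Hence we have the following.

\begin{prop}\label{prop:hidden}
Given $\F$ and $X$, the points $\zeta_i$ of the free open slots form the $n$-point
ensemble of $\mu$.
\end{prop}

Orthogonal polynomials for the exponential of a log-correlated field were studied in
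\cite{CN}. Here the base measure $\mu_0$ is rough, and we use only the Cameron--Martin
formula. The squared Cameron--Martin norm of a real mean-zero function $f$ is
\begin{equation}\label{eq:CM}
  \|f\|_X^2=\sum_{j\ne0}\frac{|f_j|^2}{\gamma^2G_j}
  \le\frac2{\gamma^2}\sum_j|j|(1+Ca|j|)|f_j|^2.
\end{equation}

\subsection{Nondegeneracy}

Define $h$ by \eqref{eq:h} for the measure $\mu$, and set $y=\ell\log N/\Lambda$.

\begin{lemma}\label{lem:nondeg}
In probability, $n\to\infty$, $\#\operatorname{supp}\mu-n\to\infty$, and
\begin{equation}\label{eq:budget}
  \frac1{\log N}\int_0^{2\pi}h\big((1-y)e^{i\theta}\big)\,d\theta\to0.
\end{equation}
\end{lemma}

\begin{proof}
Arrange the pairs $(i,i+1)$ with $i$ even into groups of $\lceil\log N\rceil$ consecutive
pairs. Below, ``most'' means all but a fraction which tends to $0$ in probability.
We show that most groups contain a pair in which a block can move at cost $o(\log N)$.

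\emph{Finding a pair.} With $\mathbf 1$ the indicator of $[y_i,y_{i+1})$, let
\begin{equation*}
  \mathcal L_i=\frac\beta2\iint J_\Lambda(u-v)(\phi(u)-\phi(v))
  (\mathbf 1(u)-\mathbf 1(v))\,dudv.
\end{equation*}
Call the pair \emph{successful} if $y_i$ and $y_{i+1}$ are good, $\sigma_i\ne\sigma_{i+1}$,
$(\sigma_{i+1}-\sigma_i)\mathcal L_i\le0$, and the random block of the closed slot together
with its two endpoints is separated.

Condition on the configuration and on all choices before slot $i$. Then $y_i$ is uniform
on a known interval $I$ of length $\ell/2$, and $y_{i+1}$ is uniform on $I+\ell+k\sigma_i$.
Call the pair \emph{rich} if $\G$ has measure at least $\ell/(10K^2)$ in each of $I$ and
$(I+\ell)\cap(I+\ell+k)$. For any two good positions in these intervals, one of the
patterns $(1,0)$ and $(0,1)$ has the required sign. So a rich pair is successful with
conditional probability at least $cK^{-4}$.

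If a pair is not rich, then one of the two intervals contains a set of measure $\ell/4$ of
points $t$ with $|\G\cap[t,t+K]|<1/K$. These intervals are disjoint for different pairs.
Thus most pairs are rich by Lemma~\ref{lem:good}. The probability that half of the pairs
of a group are rich and none is successful is at most $(1-cK^{-4})^{(\log N)/2}\to0$.
Together with \eqref{eq:frozen}, this shows that most groups contain a successful pair of
free slots.

\emph{The cost of a move.} Exchange $\sigma_i$ and $\sigma_{i+1}$ in a successful pair.
The segment between the slots is translated by $\pm k$, and $\phi$ changes on it by
$(\sigma_{i+1}-\sigma_i)\eps$. Outside the blocks, the integrand in \eqref{eq:H} changes
only if exactly one of $u,v$ is in the segment. Write $r=u-v$ and $\Phi=\phi(u)-\phi(v)$,
and let $D=\pm k$ and $S=\pm\eps$ be their changes. Then
\begin{equation*}
  J_\Lambda(r+D)(\Phi+S)^2-J_\Lambda(r)\Phi^2
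  \le2J_\Lambda(r)\Phi S+J_\Lambda(r)S^2+\frac{C(1+\Phi^2)}{(1+|r|)^3}.
\end{equation*}
The second term integrates to $O(\log\ell)$. The third integrates to
$O(1+Q(y_i)+Q(y_{i+1}))=O(K)$, as we see by comparing $\phi(u)$ and $\phi(v)$ with the
value of $\phi$ at the slot between them. The pairs $(u,v)$ with a point in a block
contribute $O(K)$ to $H$, before or after the move, and to $\mathcal L_i$.
So the first term contributes $(\sigma_{i+1}-\sigma_i)\eps\mathcal L_i+O(K)\le CK$ to $H$.
By separation, the first sum in \eqref{eq:H} increases by at most $CK^3$, and the newly
opened slot is eligible.

Only the $c_{jj'}$ with an index in $\{i,i+1\}$ change. By \eqref{eq:c} their sum is
$o(1)$ on the event $\|\phi\|_\infty\le\log^4N$, whose probability tends to one.
Conditioning on $X$ multiplies the ratio of the two probabilities by
$\exp(Z-\frac12\Var Z)$, where $Z=\pm(X_0(t_i)-X_0(t_{i+1}))$ has bounded variance.
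In most groups all these factors are at least $1/\log N$.

For a pair of free slots with $\sigma_i\ne\sigma_{i+1}$, let $T_i$ be the ratio of the
probabilities of the exchanged and the actual $\sigma$, given $\F$ and $X$.
For other pairs let $T_i=0$. We have shown that most groups contain a pair with
$T_i\ge e^{-C\log\ell-CK^3}=N^{-o(1)}$.

\emph{The bound on $h$.} Put $R_i=T_i/(1+T_i)^2$ and $\bar R_i=\E[R_i\mid\F,X]$.
Since $\E T_i\le1$, each of the events $T_i>\log^2N$ and $R_i>\bar R_i\log^2N$ has
probability at most $\log^{-2}N$. So most groups contain a pair with $T_i>0$ and
$\bar R_i\ge N^{-o(1)}$. This proves the first two claims.
Conditioning on the other slots gives
\begin{equation*}
  e^{-h(w)}\ge\bar R_i\,|\psi_w(\zeta_i)-\psi_w(\zeta_{i+1})|^2.
\end{equation*}
By \eqref{eq:mobius}, the last factor is at least $c/\log^2N$ if $|w|=1-y$ and
$|w-\zeta_i|\le Cy$. Hence $h=o(\log N)$ on most of the circle $|w|=1-y$.
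By the gradient bound in \eqref{eq:laplace}, $h\le C\log N$ on the rest of that circle.
This proves \eqref{eq:budget}.
\end{proof}

\section{Recurrence coefficients and the lower bound}\label{sec:lower}

\begin{prop}\label{prop:vanish}
For every $j\in\Z$ and every real trigonometric polynomial $f$, we have
$a_{n+j}(e^f\mu)\to0$ in probability.
\end{prop}

\begin{proof}
We use two observations.

(i) If a function of $(\F,X)$ tends to $0$ in probability, then it still does so after $X$
is replaced by $X+f$, provided that $\|f\|_X$ stays bounded. This follows from the
Cameron--Martin formula and the Cauchy--Schwarz inequality, applied to $X_0$.
The function and the shift may both depend on an independent random parameter.
Additive constants in the shift do not affect the $a_r$.

(ii) Let $\tilde\mu$ be a sequence of random measures. If
$a_r(e^{\tau z+\bar\tau\bar z}\tilde\mu)\to0$ in probability for every fixed $\tau$, then
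the same holds for $a_{r\pm1}$, as long as $r$ and $\#\operatorname{supp}\tilde\mu-r$ tend
to infinity. Indeed, by \eqref{eq:flow} the second derivatives of $a_r$ in $\tau,\bar\tau$
are bounded by an absolute constant. Difference quotients then show that the first
derivatives tend to $0$, and we use \eqref{eq:flow} again.

Let $\lambda$ be the measure $\log\frac{1-y}{|w|}\,(1-|w|^2)^{-2}d^2w$ on $|w|<1-y$.
Its mass is at least $c\log N$. By Green's formula, \eqref{eq:laplace} and $h(0)\ge0$,
\begin{equation*}
  \int|a_{n-1}(\mu^w)|^2\,d\lambda(w)
  \le\frac14\int_0^{2\pi}h\big((1-y)e^{i\theta}\big)\,d\theta.
\end{equation*}
Choose $w$ independently with law proportional to $\lambda$. By Lemma~\ref{lem:nondeg},
$a_{n-1}(\mu^w)\to0$ in probability.

Multiplying $\mu^w$ by $e^{\tau z+\bar\tau\bar z}$ amounts to adding
$2\operatorname{Re}(\tau\psi_w)$ to $X$. The coefficient of $z^j$ in $\psi_w$ is
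$(1-|w|^2)\bar w^{j-1}$ for $j\ge1$. By \eqref{eq:CM}, this shift has squared norm at most
$C|\tau|^2(1+a/y)\le C|\tau|^2$ once its mean is removed.
So (i) and (ii) give $a_n(\mu^w)\to0$, that is, $h(w)\to0$.

Since $e^{-h/2}$ is superharmonic and $\lambda$ is rotation invariant, $e^{-h(0)/2}$ is at
least the $\lambda$-average of $e^{-h/2}$. Therefore $a_n(\mu)\to0$. By (i),
$a_n(e^f\mu)\to0$ for every $f$, and (ii) gives the other indices by induction.
\end{proof}

For a real trigonometric polynomial $f$, let $Y=\sum f(\zeta_i)$. Here and below, sums and
products of the $\zeta_i$ run over the free open slots. We write $\E_\mu$ and $\Var_\mu$
for the mean and variance given $\F$ and $X$.

\begin{cor}\label{cor:hidden}
Locally uniformly in $\lambda\in\R$, the following limits hold in $L^1$:
\begin{equation*}
  \Var_\mu Y\to\|f\|^2,\qquad
  \log\E_\mu e^{\lambda(Y-\E_\mu Y)}\to\frac{\lambda^2}2\|f\|^2,\qquad
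  \E_\mu\Big[e^{i\lambda Y}\prod\zeta_i^{\,j}\Big]\to0\quad(j\in\Z\setminus\{0\}).
\end{equation*}
\end{cor}

\begin{proof}
The first two limits follow as in \cite{DuitsKozhan}. In the CMV basis \cite{Simon},
multiplication by $f$ is a band matrix. So $\|(1-P_n)fP_n\|_{HS}^2$ is a bounded continuous
function of finitely many $a_{n+j}$, for each parity of $n$. It takes the value $\|f\|^2$
of the uniform measure when they vanish. Apply this to $e^{\lambda f}\mu$ and integrate
twice in $\lambda$.

For the last limit we may take $j>0$. The orthonormal polynomials $\varphi_r$ satisfy
$\|z\varphi_r-\varphi_{r+1}\|_{L^2}\le2|a_{r+1}|$. The determinant of a contraction is at
most its least singular value in modulus. Hence in any $n$-point ensemble
\begin{equation*}
  \Big|\E_n\prod z_a^j\Big|=|\det(P_nz^jP_n)|\le\|P_nz^j\varphi_{n-1}\|_{L^2}
  \le2\sum_{r=n}^{n+j-1}|a_r|.
\end{equation*}
Applying this to $e^{\lambda f}\mu$, we see that the locally uniformly bounded entire
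functions $\E_\mu[e^{\lambda(Y-\E_\mu Y)}\prod\zeta_i^j]$ tend to $0$ in probability for
real $\lambda$. Vitali's theorem, applied along almost surely convergent subsequences,
extends this to imaginary $\lambda$.
\end{proof}

\begin{prop}\label{prop:lower}
For every real trigonometric polynomial $f$ and every integer $j\ne0$,
\begin{equation*}
  \liminf\log\E e^{W(f)}\ge\frac{\|f\|^2}\beta,\qquad
  \E\big[e^{iW(f)}(\det U)^j\big]\to0.
\end{equation*}
\end{prop}

\begin{proof}
We may assume that $f_0=0$. By \eqref{eq:transfer}, $W(f)=c_*+\eps Y+R$, where $c_*$ is
$\F$-measurable and $|R|\le C\|\phi\|_\infty/\ell$. By Lemma~\ref{lem:rigid},
$\E e^{b|R|}\to1$ for every $b$. By the rotation symmetry, $\E W(f)=0$ for large $\Lambda$.

Given $\F$, the law of $X$ is that of $X_0$ weighted by $D_n(e^X\mu_0)$.
Shifting the Gaussian variable by $\tau f$, with $\tau$ real, we obtain
\begin{equation*}
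  \E[e^{\lambda Y}\mid\F]=\E\Big[\exp\Big(\log\E_\mu e^{(\lambda+\tau)Y}
  -\tau\langle f,X\rangle_X-\frac{\tau^2}2\|f\|_X^2\Big)\Bigm|\F\Big].
\end{equation*}
Here $\langle f,X\rangle_X=\langle f,X_0\rangle_X+Y$, and the first term is an independent
centered Gaussian variable. Take $\tau=\lambda\gamma^2/\beta'$. Jensen's inequality,
Corollary~\ref{cor:hidden} and \eqref{eq:CM} give
\begin{equation*}
  \E\log\E[e^{\lambda Y}\mid\F]-\lambda\E Y
  \ge\Big(\frac{(\lambda+\tau)^2}2-\frac{\tau^2}{\gamma^2}\Big)\|f\|^2+o(1)
  =\frac{\lambda^2}{\beta'}\|f\|^2+o(1).
\end{equation*}
Let $\lambda=\kappa\eps$ with $0<\kappa<1$. Since $\eps^2/\beta'\to1/\beta$, another use of
Jensen's inequality yields $\liminf\log\E e^{\kappa(W(f)-R)}\ge\kappa^2\|f\|^2/\beta$.
By H\"older's inequality, $\liminf\log\E e^{W(f)}\ge\kappa\|f\|^2/\beta$.
Letting $\kappa\to1$ proves the first claim.

For the second, suppose first that $\operatorname{dist}(j\rho_N,\Z)\ge\Lambda^{-1/2}$.
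There is a positive integer $r\le\Lambda^{1/2}$ with
$\operatorname{Re}e^{2\pi ijr\rho_N}\le0$. Rotation by $r$ periods preserves the law,
multiplies $(\det U)^j$ by $e^{2\pi ijr\rho_N}$, and changes $W(f)$ by
$O(\Lambda^{-1/2}\|\phi\|_\infty)$. So the expectation is $o(1)$.

Along any other subsequence $j\rho\in\Z$. Then $j=qj'$ with $j'\in\Z$, and
$j\eps=j'+O(\Lambda^{-1/2})$. Use \eqref{eq:transfer} with $F(t)=t$, and note that
$\sum\xi_a/\Lambda=N/2+O(\|\phi\|_\infty)$. We find that
$(\det U)^j=e^{ic'}\prod\zeta_i^{j'}+o(1)$ in probability, where $c'$ is real and
$\F$-measurable. The claim now follows from Corollary~\ref{cor:hidden}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
We can choose $k$ in Section~\ref{sec:prelim} so that $k\alpha\notin\Z$.
For $q=1$ this is automatic. For $1<q<\infty$, one of the coprime integers $k$ and $k+q$
works. For irrational $\rho$ and rational $\alpha$, take $k\equiv1$ modulo the denominator
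of $\alpha$. For irrational $\alpha$ any $k$ works.

Let $n(u)$ be the number of open slots before $u$, and let $\vartheta=2\pi jk/\Lambda$.
Then
\begin{equation*}
  \tr U^j=\sum_{u\in\omega_0}e^{2\pi iju/\Lambda}e^{i\vartheta n(u)}+O(N/\ell).
\end{equation*}
The number of points of a determinantal process with Hermitian kernel in a set is a sum of
independent Bernoulli variables \cite{HKPV}. Since $1-\cos\vartheta\ge c$, this gives
\begin{equation*}
  \big|\E_\mu e^{i\vartheta(n(u)-n(v))}\big|\le\exp\big(-c\Var_\mu(n(u)-n(v))\big).
\end{equation*}
By Lemma~\ref{lem:rigid}, with probability tending to one only $O(\eta N^2)$ pairs $u,v$
are within $\eta L$ of each other. So it suffices to show that the number variance tends
to infinity, uniformly over arcs $A$ of relative length in $[\eta,1-\eta]$.

Let $\varkappa=|K_n(z,z')|^2\mu\otimes\mu$, where $K_n$ is the kernel of $P_n$.
The variance of $\sum f(\zeta_i)$ is $\frac12\iint|f(z)-f(z')|^2d\varkappa$, and the number
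variance is $\varkappa(A\times A^c)$. By \eqref{eq:basic},
$\iint|z-z'|^2d\varkappa\le2$. Thus the first limit of Corollary~\ref{cor:hidden} extends to
$C^1$ functions. Polarizing with disjointly supported functions, we see that $\varkappa$
converges vaguely off the diagonal, in probability, to
$d\theta d\theta'/(2\pi^2|z-z'|^2)$. This measure gives infinite mass to $A\times A^c$, and
the uniformity in $A$ follows by compactness.
\end{proof}

\section{The upper bound}\label{sec:upper}

We use the fact that a supermodular function which is invariant under adding constants is
concave; compare the notion of L-convexity in \cite{Murota}.
In this section $\phi$ is a function of $t=u/\Lambda\in\R/\Z$, and
$\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\R/\Z)$.
Write $\phi=\bar\phi+\phi^\circ$, where $\bar\phi$ is the mean. Then
\begin{equation*}
  W(f)=-\Big\langle\frac{df}{dt},\phi\Big\rangle,\qquad e^{-2\pi i\bar\phi}=(-1)^N\det U.
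\end{equation*}
Let $\hat\Prob$ be the sum over $j\in\Z$ of the laws of $\phi+j$. For $0<\eta\le\beta$, let
$J^\eta$ be the convolution with
\begin{equation*}
  J^\eta(t)=\sum_{j\in\Z}\frac\beta{(t+j)^2+\eta^2}\le\frac{\beta\pi^2}{\sin^2\pi t}.
\end{equation*}
Its eigenvalues are $Me^{-2\pi\eta|j|}$, where $M=\beta\pi/\eta$. For real $v\in L^2$ define
\begin{equation*}
  \A(v)=\log\int e^{\langle v,\phi\rangle-\frac12\langle\phi,J^\eta\phi\rangle}d\hat\Prob,
  \qquad A(v)=\A(v)-\frac{\|v\|_2^2}{2M},\qquad\bar A(v)=\int_0^1A(v+cM)\,dc.
\end{equation*}

\begin{lemma}\label{lem:concave}
The function $\bar A$ is concave, and $|A-\bar A|\le M$.
\end{lemma}

\begin{proof}
Parametrize $\hat\Prob$ by real numbers $u_1<\dots<u_N<u_1+1$, with
$\phi(t)=\sum_a\lceil t-u_a\rceil-Nt$. Consider the probability measure associated with
$\A(v)$. Relative to a product measure, its log-density is
$\sum_{a<b}\Psi(u_b-u_a)$ plus functions of single variables. Here $\Psi=-\infty$ outside
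$(0,1)$, and $\Psi''=J^\eta-\beta\pi^2/\sin^2\pi t\le0$ inside.
Since $\Psi$ is concave, the density is log-supermodular. Each $\phi(t)$ decreases in every
$u_a$. By the FKG inequality \cite{KarlinRinott}, the covariance $C_v(t,t')$ of $\phi(t)$
and $\phi(t')$ is nonnegative.

Replacing $v$ by $v+M$ replaces $\phi$ by $\phi+1$ in law. Therefore the symmetric
nonnegative kernel $\int_0^1C_{v+cM}\,dc$ has all row integrals equal to $1/M$.
Its operator norm is thus at most $1/M$, which says that $\bar A$ is concave.
The same shift shows that $c\mapsto A(v+cM)$ has period one. Its second derivative is at
least $-M$, so its oscillation is at most $M$.
\end{proof}

Let $\zeta$ be a centered Gaussian process with covariance kernel $\Gamma=J^\eta-1$. Then
\begin{equation*}
  I(g):=\int e^{\langle g,\phi\rangle-\bar\phi^2/2}\,d\hat\Prob
  =\E\exp\Big(\frac{\|\zeta+g\|_2^2}{2M}+A(\zeta+g)\Big).
\end{equation*}
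Let $\bar I(g)$ be the last expression with $\bar A$ in place of $A$.
The operator $\Gamma$ is trace class with norm less than $M$. Completing the square gives
\begin{equation*}
  \bar I(g)=C\,e^{\frac12\langle g,(M-\Gamma)^{-1}g\rangle}\,
  \E\exp\bar A\big(\zeta'+M(M-\Gamma)^{-1}g\big),
\end{equation*}
where $\zeta'$ is centered Gaussian with covariance $M\Gamma(M-\Gamma)^{-1}$.
A Gaussian convolution of a log-concave function is log-concave \cite{Prekopa}. Hence
\begin{equation}\label{eq:PL}
  \bar I(g)\bar I(-g)\le\bar I(0)^2\exp\langle g,(M-\Gamma)^{-1}g\rangle.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Set $\vartheta_M(x)=\sum_{j\in\Z}e^{-M(x+j)^2/2}$. For mean-zero $g$ we have
$I(g)=\E[\vartheta_1(\bar\phi)e^{\langle g,\phi\rangle}]$.
The function $\E\phi^\circ$ has period $1/\Lambda$ and mean zero, and
$\E\phi^\circ(t)+Nt$ is nondecreasing. So $|\E\phi^\circ|\le\rho_N$.
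Lemma~\ref{lem:concave} and \eqref{eq:PL} with $\eta=\beta$, together with Jensen's
inequality for $-g$, give the bound
\begin{equation}\label{eq:subG}
  \E e^{\langle g,\phi^\circ\rangle}\le Ce^{C\|g\|_2^2},\qquad g\in L^2.
\end{equation}
In particular, the Fourier coefficients of $\phi^\circ$ are tight.
By Proposition~\ref{prop:lower}, in every subsequential limit $\bar\phi$ modulo $1$ is
uniform and independent of them.

Now fix any $\eta\le\beta$. Writing $v=\bar v+v^\circ$, we have
\begin{equation*}
  e^{A(v)}=e^{-\|v^\circ\|_2^2/2M}\,\E\Big[\vartheta_M(\bar\phi-\bar v/M)\,
  e^{\langle v^\circ,\phi^\circ\rangle-\frac12\langle\phi^\circ,J^\eta\phi^\circ\rangle}\Big].
\end{equation*}
By \eqref{eq:subG}, the last exponential is uniformly integrable, has mean bounded below,
and is approximated in $L^1$ by its truncation to finitely many Fourier modes.
All this is uniform in $N$ and in $v$ in a compact subset of $L^2$.
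So the factor $\vartheta_M$ may be replaced by its average, and the dependence on $\bar v$
disappears in the limit. Thus $A-\bar A\to0$ uniformly on compact sets.
In the same way, $I(g)/I(0)=\E e^{\langle g,\phi\rangle}+o(1)$ for mean-zero $g$.

Under the weight $e^{\A(\zeta+g)}/I(g)$, the process $\zeta$ is distributed as an
independent copy of itself plus $\Gamma\phi$, with $\phi$ drawn from the measure that
defines $I(g)$. It is tight in $L^2$ by \eqref{eq:subG}. Since $|A-\bar A|\le M$, it follows
that $\bar I(g)/I(g)\to1$. Therefore \eqref{eq:PL} with $g=-df/dt$ yields, for a
trigonometric polynomial $f$,
\begin{equation*}
  \limsup\big(\log\E e^{W(f)}+\log\E e^{-W(f)}\big)
  \le\sum_{j\ne0}\frac{4\pi^2j^2|f_j|^2}{M(1-e^{-2\pi\eta|j|})}.
\end{equation*}
The right-hand side tends to $2\|f\|^2/\beta$ as $\eta\to0$. By
Proposition~\ref{prop:lower}, each term on the left has lower limit at least
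$\|f\|^2/\beta$. This proves \eqref{eq:clt} for trigonometric polynomials, and with it the
statements on $\tr U^j$ and $\det U$.

For general $f$, write $f=f_1+f_2$, where $f_1$ is a trigonometric polynomial and
$\|f_2'\|_2$ is small. By \eqref{eq:subG},
$(\E e^{\pm rW(f_2)})^{1/r}\le C^{1/r}e^{Cr\|f_2'\|_2^2}$.
Apply H\"older's inequality to $f=f_1+f_2$ and to $f_1=f-f_2$, and let $\|f_2'\|_2\to0$ and
then $r\to\infty$. This gives \eqref{eq:clt}.
\end{proof}

\section{Example}\label{sec:example}

Take $V(e^{i\theta})=-t\cos\theta$ with fixed $t>0$, and let $\Lambda=\lambda N$ with
$\lambda\in\N$, as in \cite{Baik}. Then $q=\lambda$, and Theorems~\ref{thm:clt} and
\ref{thm:order} hold for $\beta<2\lambda^2$, however large $t$ is.
With two wells per eigenvalue this range is $\beta<8$, which includes the symplectic case.
The same range applies to the lattice gas with $\lambda\ge2$ sites per particle.
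For that gas, Theorem~\ref{thm:order} with $j=N,2N,\dots,(\lambda-1)N$ says that each of
the $\lambda$ equally spaced sublattices carries a fraction $1/\lambda+o(1)$ of the
particles, with probability tending to one.

Finally let $\lambda=1$ and $\beta=2$. By Lemma~1 of \cite{Baik}, the $N$th orthogonal
polynomial of $\nu_N$ is $z^N-\int z\,d\nu$. Hence \eqref{eq:basic} gives, for every $N$,
\begin{equation*}
  \Var\tr U=1-\frac{I_1(t)^2}{I_0(t)^2},
\end{equation*}
where $I_0$ and $I_1$ are the modified Bessel functions. For every $\beta<2$ the same
variance tends to $2/\beta$ by Theorem~\ref{thm:clt}. The limiting variance is therefore
discontinuous at $\beta=2$ for every $t>0$, and in this case the inequality in (A2) has to
be strict.

\end{document}
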